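# Sharp Stability of Shape Dissimilarity for Product-Spherically Embedded Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The Product-Spherical Shape Dissimilarity (PSSD) is known to vanish exactly when two trajectories agree up to spherical scaling and reference-based translation. We strengthen this characterization to a sharp inequality under the same support assumption. Let $\Delta$ be the relative geodesic distance that remains after the best scaling and translation. On any finite product of spheres $\mathcal S^{m-1}$ we prove
$$\Delta\le \mathrm{PSSD}\le C\min\{1,\ \sqrt{\kappa\Delta},\ m^{1/4}\kappa\Delta\},$$
where $C$ is absolute and $1/\kappa$ measures the distance from the centers to the antipode of the reference point. For $m\ge3$, including the Hilbert sphere, the upper bound has the optimal order in $\Delta$, $m$ and $\kappa$ simultaneously. We then optimize over all rigid alignments of the centers. If $m\notin\{2,4,8,\infty\}$, none improves on PSSD by more than a constant factor. In the four remaining cases we construct a dissimilarity that has no antipodal singularity and is optimally stable.

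## 1 Introduction

Compositions, densities and joint angles that evolve in time can be represented as trajectories on spheres or products of spheres. Anonymous (2027) proposed to compare their shapes by rotating their Fréchet centers to a reference point, normalizing their sizes and measuring an angle. The main theorem of that paper (Theorems 1 and 2 there) states that this angle, the PSSD, is zero if and only if the trajectories differ by scaling and translation. Observed trajectories are rarely exactly equivalent, so applications also need nearly equivalent trajectories to have a small dissimilarity.

Two effects make this delicate. The Fréchet center can move much further than the data, and the aligning rotation is singular at the antipode of the reference point. On the first effect, Yokota (2016), Boukhateb et al. (2026) and Schötz (2026) prove variance inequalities in balls of radius $r<\pi/2$, and Boukhateb et al. deduce Wasserstein stability of the center. Such stability bounds degenerate as $r\to\pi/2$, which is the regime of high-dimensional compositions. On the second effect, distortion from transport to a distant reference point is discussed by Zhang et al. (2016), and topological obstructions to continuous alignment are known for point clouds (Dym et al., 2024). The construction closest to PSSD is the Riemannian correlation of Soto et al. (2026). It equals the cosine of PSSD when the reference lies on the geodesic between the two centers. They prove consistency and asymptotic normality for a fixed distribution in finite dimension. To our knowledge, the worst-case stability of these quantities has not been determined.

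**Contributions.**

- We bound PSSD above and below in terms of the intrinsic residual (Theorem 1). The case of zero residual recovers the main theorem of Anonymous (2027).
- We show that the upper bound is sharp in all its parameters (Theorem 2). The best Lipschitz constant has order $\kappa m^{1/4}$, and the best dimension-free Hölder exponent is $1/2$.
- We determine, up to absolute constants, the best stability attainable by any center alignment in every dimension (Theorem 3).
- We extend the analysis to the rotation quotient and to noisy trajectories that satisfy no support assumption (Theorems 4 and 5).

## 2 Preliminary on Spherical Shape Dissimilarity

Let $\mathcal H$ be a real separable Hilbert space of dimension $m\in\{2,3,\dots,\infty\}$ with norm $|\cdot|$. Its unit sphere $\mathcal S$ has geodesic distance $d$, and $|x-y|\le d(x,y)\le\frac\pi2|x-y|$. We write $\exp_p$ and $\mathrm{Log}_p$ for the Riemannian exponential and logarithm, taking $\mathrm{Log}_p(-p)$ to be any tangent vector of length $\pi$. The letters $c,C$ denote positive absolute constants that may change from line to line.

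A trajectory is a measurable map $f=(f_1,\dots,f_L):[0,1]\to\mathcal S^L$. Put
$$d_2(f,g)^2=\sum_{l=1}^L\int_0^1d^2(f_l(u),g_l(u))\,du,\qquad \sigma_f=\inf_{p\in\mathcal S^L}d_2(p,f).$$
A minimizer $p$ is a *center* of $f$, and $\sigma_f$ is its *size*. The triangle inequality gives $|\sigma_f-\sigma_g|\le d_2(f,g)$. We consider only trajectories of positive size, since PSSD is otherwise fixed by convention. Their relative distance is
$$\varepsilon(f,g)=d_2(f,g)/\sqrt{\sigma_f\sigma_g}.$$
We use the support assumption of Anonymous (2027). It holds automatically for square roots of compositions and densities, and it makes the center unique (Dai, 2022; see also Lemma 2).

**Assumption A1.** *The range of each $f_l$ has diameter at most $\pi/2$.*

Fix a reference $\mu\in\mathcal S^L$ and a radius $\rho\in[\pi/2,\pi)$, and let
$$B_l=\{p\in\mathcal S:d(p,\mu_l)\le\rho\},\qquad \kappa=1/\cos(\rho/2).$$
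A trajectory is *admissible* if it is continuous, satisfies Assumption A1 and has its center in $\prod_lB_l$. Any centers at which PSSD is defined lie in these caps for some $\rho$. If the data and the reference lie in the nonnegative orthant, one can take $\kappa=\sqrt2$.

**Definition 1.** *An alignment $R$ assigns to each $l$ and $p\in B_l$ an orthogonal operator $R_p$ with $R_pp=\mu_l$, where the index $l$ is suppressed. No continuity in $p$ is required. For $f$ with center $p$, let*
$$X_f(u)=\big(R_{p_l}\mathrm{Log}_{p_l}f_l(u)\big)_{l=1}^L.$$
*The dissimilarity $D_R(f,g)\in[0,\pi]$ is the angle between $X_f$ and $X_g$ in $L^2([0,1],\mathcal H^L)$.*

The *geodesic alignment* $R^\circ_p$, defined for $p\ne-\mu_l$, rotates $p$ to $\mu_l$ in the plane they span. Anonymous (2027) represents a vector $V\perp\mu_l$ by the operator $V\otimes\mu_l-\mu_l\otimes V$. This doubles inner products and preserves angles, so $D_{R^\circ}$ is exactly the PSSD $D_{\rm PS}$.

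Write $\|\cdot\|$ for the $L^2$ norm. Since $\|X_f\|=\sigma_f$,
$$\|X_f-X_g\|^2=(\sigma_f-\sigma_g)^2+4\sigma_f\sigma_g\sin^2\big(D_R(f,g)/2\big).\tag{1}$$

## 3 Stability of Spherical Shape Dissimilarity

### 3.1 Stability for the PSSD Measure

We first measure, on the sphere itself, how far two trajectories are from being equivalent.

**Definition 2.** *A copy of an admissible $f$ is an admissible trajectory of the form*
$$f'_l(u)=R_{\nu_l}^{-1}\exp_{\mu_l}\big(aX_{f,l}(u)\big),$$
*where $\nu_l\in B_l$, $a>0$, and $a|X_{f,l}(u)|\le\pi/2$ for all $l,u$. The residual $\Delta_R(f,g)$ is the infimum of $\varepsilon(f',g')$ over copies $f'$ of $f$ and $g'$ of $g$. We write $\Delta=\Delta_{R^\circ}$.*

For $R=R^\circ$, a copy is obtained by spherical uniform scaling and reference-based translation. Every admissible trajectory is a copy of itself, so $\Delta_R\le\varepsilon$. In Euclidean space, (1) shows that the analogous residual equals $2\sin(D/2)$. On spheres the relation is governed by
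$$\Phi_m(s)=\min\{1,\sqrt s,m^{1/4}s\},\qquad \Phi_\infty(s)=\min\{1,\sqrt s\}.$$
The proofs of all results in Sections 3 and 4 are in Appendix E.

**Theorem 1.** *For all $m,L,\rho$ and all admissible $f,g$,*
$$\Delta(f,g)\le D_{\rm PS}(f,g)\le C\,\Phi_m\big(\kappa\Delta(f,g)\big).$$
*Moreover, moving both centers to $\mu$ and shrinking the larger trajectory to the size of the smaller gives copies with $\varepsilon(f',g')\le D_{\rm PS}(f,g)$.*

In particular, $D_{\rm PS}(f,g)=0$ if and only if $f$ and $g$ have a common copy, which is the characterization of Anonymous (2027). To express sharpness, define the modulus
$$\Omega_R(t)=\sup\{D_R(f,g): f,g\text{ admissible},\ \varepsilon(f,g)\le t\}.$$

**Theorem 2.** *For $3\le m\le\infty$ and all $L$, $\rho$ and $t>0$,*
$$c\,\Phi_m(\kappa t)\le\Omega_{R^\circ}(t)\le C\,\Phi_m(\kappa t).$$

As $\Delta\le\varepsilon$, only the absolute constant in the upper bound of Theorem 1 can be improved. The dependence on dimension is already present for compositional data.

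**Proposition 1.** *Let $L=1$, let $m$ be finite and sufficiently large, and let $\mu$ lie in the nonnegative orthant. There are admissible $f,g$ in that orthant such that $\varepsilon(f,g)\le Cm^{-1/2}$ and $D_R(f,g)\ge cm^{-1/4}$ for every alignment $R$.*

### 3.2 Stability for General Alignments

Each alignment defines translations $R_q^{-1}R_p$ that obey the same composition rule as the reference-based ones. One may therefore hope to remove the factor $\kappa$ by choosing another alignment. This is possible in exactly four dimensions.

**Theorem 3.** *The following hold for all $L$, $\rho$ and $t>0$.*

*(i) If $m\notin\{2,4,8,\infty\}$, every alignment satisfies $\Omega_R(t)\ge c\,\Phi_m(\kappa t)$.*

*(ii) If $m\in\{2,4,8,\infty\}$, every alignment satisfies $\Omega_R(t)\ge c\,\Phi_m(t)$. Moreover, there is an alignment $R^*$ defined on the whole sphere such that*
$$\Delta_{R^*}(f,g)\le D_{R^*}(f,g)\le C\,\Phi_m\big(\Delta_{R^*}(f,g)\big)$$
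*for all admissible $f,g$, even when each cap $B_l$ is replaced by $\mathcal S$.*

Part (ii) covers joint angles, which lie on products of circles, and densities, which lie on the Hilbert sphere. For $m>2$, the translations of $R^*$ differ from those of $R^\circ$, so $D_{R^*}$ is a different measure from PSSD.

## 4 Extensions of the Stability Analysis

### 4.1 Extension to the Rotation Quotient

Let $D_{\rm O}(f,g)$ be the infimum of the angle between $X_f$ and $(O_lX_{g,l})_{l}$ over orthogonal operators $O_l$ fixing $\mu_l$. It does not depend on the alignment, and it is a tangent-space counterpart of the spherical Procrustes dissimilarity of Anonymous (2027). Define its modulus $\Omega_{\rm O}$ as before.

**Theorem 4.** *For all $m,L,\rho$ and $t>0$, we have $c\,\Phi_m(t)\le\Omega_{\rm O}(t)\le C\,\Phi_m(t)$.*

Thus discarding orientation removes the antipodal singularity, while the dependence on dimension remains.

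### 4.2 Extension to Noisy Trajectories

A reconstruction from noisy observations need not satisfy Assumption A1. It suffices that the true trajectory does. For $f$ with center $p$, put $\theta_l(u)=d(p_l,f_l(u))$ and
$$h_f=\min_l\int_0^1\theta_l(u)\cot\theta_l(u)\,du,$$
with $0\cot0=1$.

**Theorem 5.** *Let $f$ be admissible. Let $\widehat f$ be any trajectory with a center $q$ such that $q_l\ne-\mu_l$ for all $l$, and put $\varepsilon=\varepsilon(f,\widehat f)$. Then $h_f>0$, $h_f\ge m^{-1/2}$, and the PSSD computed with the center $q$ satisfies*
$$D_{\rm PS}(f,\widehat f)\le C\min\big\{1,\ \sqrt{\kappa\varepsilon},\ \kappa\varepsilon/\sqrt{h_f}\big\}.$$

Angles obey the triangle inequality, so
$$|D_{\rm PS}(\widehat f,\widehat g)-D_{\rm PS}(f,g)|\le D_{\rm PS}(f,\widehat f)+D_{\rm PS}(g,\widehat g).$$
Hence an $L^2$ error bound for any smoother yields an error bound for the estimated dissimilarity matrix.

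## 5 Conclusion

We replaced the zero-dissimilarity characterization of PSSD by a two-sided inequality and found its modulus of continuity up to absolute constants. The geodesic alignment has optimal order except on $\mathcal S^3$, $\mathcal S^7$ and the Hilbert sphere, where a better alignment exists. We have not optimized the constants or evaluated $D_{R^*}$ empirically.

## A Appendix Summary

Appendix B contains geometric estimates. Appendices C and D prove general upper and lower bounds, and Appendix E deduces the main results. We use two published theorems.

- **Bott & Milnor (1958), Kervaire (1958).** For finite $m\ge2$, the tangent bundle of $\mathcal S^{m-1}$ is trivial only if $m\in\{2,4,8\}$.
- **Benyamini & Sternfeld (1983).** The unit sphere of an infinite-dimensional normed space admits a Lipschitz homotopy, within the sphere, from the identity to a constant map.

## B Derivation of the Geometric Estimates

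For $z\ne0$, let $J_z=\mathrm{id}-2z\otimes z/|z|^2$ be the reflection along $z$. In the Hilbert–Schmidt norm,
$$\|J_z-J_{z'}\|_{\rm HS}=2\sqrt2\sin\angle(z,z')\le2\sqrt2\min\{1,|z-z'|/|z|\}.\tag{2}$$
The inequality holds because $|z|\sin\angle(z,z')$ is the distance from $z$ to the line through $z'$.

For non-antipodal $p,q\in\mathcal S$, the planar rotation taking $p$ to $q$ is $Q_{p,q}=J_qJ_{p+q}$. It moves each point of $\mathcal S$ by at most $d(p,q)$. Since $R^\circ_p=Q_{p,\mu_l}$ and $|p+\mu_l|\ge2/\kappa$ on $B_l$, (2) gives
$$\|R^\circ_p-R^\circ_q\|_{\rm HS}\le2\sqrt2\min\{1,\kappa|p-q|\}\qquad(p\in B_l,\ q\ne-\mu_l).\tag{3}$$

**Lemma 1.** *Let $V,W$ be tangent vectors at a point $p$.*

*(a) $d(\exp_pV,\exp_pW)\le|V-W|$.*

*(b) If $|V|\le\pi/2$ and $|W|\le\pi$, then $|V-W|\le5|\exp_pV-\exp_pW|$.*

*(c) If $|V|,|W|\le\pi/2$, then $d(\exp_paV,\exp_paW)$ is nondecreasing in $a\in[0,1]$.*

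*(d) Let $\psi=d^2/2$. If $d(p,x)\le\pi/2$, then for all $q,y\in\mathcal S$,*
$$|\psi(q,x)-\psi(p,x)-\psi(q,y)+\psi(p,y)|\le12\,d(p,q)\,d(x,y).$$

*Proof.* At radius $\theta$, the differential of $\exp_p$ scales radial vectors by $1$ and orthogonal vectors by $|\sin\theta|/\theta$. This gives (a).

Put $\alpha=|V|$, $\beta=|W|$ and $\phi=\angle(V,W)$. Then
$$|V-W|^2=(\alpha-\beta)^2+4\alpha\beta\sin^2\tfrac\phi2,$$
$$|\exp_pV-\exp_pW|^2=4\sin^2\tfrac{\alpha-\beta}2+4\sin\alpha\sin\beta\sin^2\tfrac\phi2.$$
The second identity gives (c). If $\beta\le5\pi/6$, each term in the first line is at most $\frac\pi2\cdot\frac{5\pi}3<9$ times the corresponding term in the second. If $\beta>5\pi/6$, the second line is at least $1$, while $|V-W|\le3\pi/2<5$. This proves (b).

For (d), $\psi$ is $\pi$-Lipschitz in each variable, so the left side is at most $2\pi\min\{d(p,q),d(x,y)\}$. This suffices if either distance is at least $\pi/6$. Otherwise let $p_s$ and $x_t$, $s,t\in[0,1]$, be the geodesics from $p$ to $q$ and from $x$ to $y$. Then $d(p_s,x_t)\le5\pi/6$ and $\partial_s\psi(p_s,x_t)=-\langle\dot p_s,\mathrm{Log}_{p_s}x_t\rangle$. Hence $|\partial_t\partial_s\psi|\le\frac{5\pi}3d(p,q)d(x,y)$, and we integrate over $s,t$. □

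Define $w(\cos\theta)=\theta/\sin\theta$ for $0\le\theta<\pi$, with $w(1)=1$. Then
$$\mathrm{Log}_px=w(\langle p,x\rangle)\,(x-\langle p,x\rangle p).$$
Parts (a)–(c) of the next lemma are spherical forms of known facts about barycenters (Yokota, 2016; Dai, 2022; Boukhateb et al., 2026; Schötz, 2026). Part (d) is what makes a dimension-free bound possible. It says that a trajectory with an unstable center has little mass in any single direction.

**Lemma 2.** *Let $L=1$ and let $f$ satisfy Assumption A1. Let $\mathcal K$ be the closed convex cone generated by its values, and put $F_f(q)=\int\psi(q,f)$ and $\Sigma=\int f\otimes f$.*

*(a) $f$ has a unique center $p$. It satisfies $p\in\mathcal K$, $\theta(u):=d(p,f(u))\le\pi/2$, and $\int\mathrm{Log}_pf=0$.*

*(b) With $h=\int\theta\cot\theta$, we have $F_f(q)-F_f(p)\ge\frac h2|p-q|^2$ for all $q\in\mathcal S$.*

*(c) If $d(p',f(u))\le\pi/2$ for all $u$ and $\int\mathrm{Log}_{p'}f=0$, then $p'=p$.*

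*(d) $1\ge h\ge\max\{\|\Sigma\|_{\rm op},\ m^{-1/2},\ 1-\sigma_f^2/2\}$. In particular, $h>0$.*

*Proof.* Any two elements of $\mathcal K$ have a nonnegative inner product. The function $\chi=\frac12\arccos^2$ is continuous and convex on $[-1,1]$, because $\chi'=-w$ is increasing. So $z\mapsto\int\chi(\langle z,f\rangle)$ attains its minimum on the weakly compact convex set $\mathcal K\cap\{|z|\le1\}$, say at $p$.

Let $v=\int w(\langle p,f\rangle)f\in\mathcal K$. Since $w\ge1$ and $0\le\langle f(u),f(u')\rangle\le1$,
$$|v|^2\ge\iint\langle f(u),f(u')\rangle\ge\iint\langle f(u),f(u')\rangle^2=\|\Sigma\|_{\rm HS}^2>0.\tag{4}$$
First-order optimality in the direction of $v/|v|$ gives $\langle v,p\rangle\ge|v|$, so $p=v/|v|\in\mathcal S$. Therefore $\int\mathrm{Log}_pf=v-\langle v,p\rangle p=0$ and $|v|=\langle v,p\rangle=h$. Convexity of $\chi$ gives, for all $q\in\mathcal S$,
$$F_f(q)-F_f(p)\ge-\langle v,q-p\rangle=\tfrac h2|p-q|^2.$$
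This proves (a) and (b).

In (c), the vector $\int w(\langle p',f\rangle)f$ is a nonnegative multiple of $p'$. The same convexity inequality shows that $p'$ is a center, so $p'=p$.

For (d), use (4), together with $\|\Sigma\|_{\rm HS}\ge\|\Sigma\|_{\rm op}$ and $\|\Sigma\|_{\rm HS}\ge m^{-1/2}\operatorname{tr}\Sigma=m^{-1/2}$. Finally, $1\ge\theta\cot\theta\ge\cos\theta\ge1-\theta^2/2$ on $[0,\pi/2]$. □

## C A General Upper Bound

**Proposition 2.** *Let $f$ satisfy Assumption A1 and have center $p$. Let $g$ be any trajectory with a center $q$. Suppose orthogonal operators $U_l,V_l$ satisfy $U_lp_l=V_lq_l=\mu_l$ and*
$$\|U_l-V_l\|_{\rm HS}\le M\min\{1,k|p_l-q_l|\}\tag{5}$$
*for some $M,k\ge1$. Let $D$ be the angle between $X=(U_l\mathrm{Log}_{p_l}f_l)_l$ and $Y=(V_l\mathrm{Log}_{q_l}g_l)_l$, and let $\varepsilon=\varepsilon(f,g)$. Then*
$$D\le CM\min\{1,\sqrt{k\varepsilon},k\varepsilon/\sqrt{h_f}\}\le CM\,\Phi_m(k\varepsilon).$$

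*Proof.* **Part I: one component.** Drop the index $l$, and put $t=d_2(f,g)$ and $A=U-V$. We first control the center by the standard combination of a variance inequality and a four-point inequality (see Boukhateb et al., 2026). Since $F_g(q)\le F_g(p)$, Lemmas 2(b) and 1(d) give
$$\tfrac h2|p-q|^2\le F_f(q)-F_f(p)-F_g(q)+F_g(p)\le12\,d(p,q)\,t\le6\pi|p-q|\,t.$$
Thus $h|p-q|\le38t$. By (5) and $\min\{1,s\}^2\le\min\{s^2,s\}$,
$$h\|A\|_{\rm HS}^2\le CM^2\min\{k^2t^2/h,\ kt\}.\tag{6}$$

Next, $\exp_\mu X=Uf$ and $\exp_\mu Y=Vg$, with $|X|\le\pi/2$ and $|Y|\le\pi$. Lemma 1(b) gives
$$\|X-Y\|\le5\|Uf-Vg\|\le5\|Af\|+5t.$$
By Lemma 2(d), $\|Af\|^2=\operatorname{tr}(A\Sigma A^*)\le h\|A\|_{\rm HS}^2$. Combining this with (6) yields
$$\|X-Y\|^2\le CM^2k^2t^2/h\qquad\text{and}\qquad\|X-Y\|^2\le CM^2(k^2t^2+kt\sigma_f).\tag{7}$$
For the second inequality, use the second term of (6) if $\sigma_f>1$. If $\sigma_f\le1$, use the first term and $h\ge1/2$.

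**Part II: the product.** Sum (7) over $l$. By Cauchy–Schwarz, $\sum_lt_l\sigma_{f_l}\le d_2(f,g)\sigma_f$. So (7) holds on the product with $t=d_2(f,g)$ and $h=h_f$. By (1),
$$D\le\pi\sin(D/2)\le\frac{\pi}{2}\,\frac{\|X-Y\|}{\sqrt{\sigma_f\sigma_g}}.$$
Hence $D\le CMk\varepsilon/\sqrt{h_f}$ and $D^2\le CM^2(k^2\varepsilon^2+k\varepsilon\lambda)$, where $\lambda=\sqrt{\sigma_f/\sigma_g}$.

If $k\varepsilon\le1$, then $|\lambda-1/\lambda|\le\varepsilon\le1$, so $\lambda\le2$ and $D\le CM\sqrt{k\varepsilon}$. If $k\varepsilon>1$, use $D\le\pi$. The last inequality of the proposition follows from $h_f\ge m^{-1/2}$. □

## D A General Lower Bound

It suffices to take $L=1$, because all other components can be held constant at their references. Write $B=B_1$ and
$$\operatorname{osc}_R(\delta)=\sup\{\|R_p-R_q\|_{\rm op}:p,q\in B,\ d(p,q)\le\delta\}.$$

**Lemma 3.** *Let $0<\delta\le1/4$. Every alignment satisfies $\operatorname{osc}_R(\delta)\ge2\delta/\pi$. Moreover, $\operatorname{osc}_R(\delta)\ge c\min\{1,\kappa\delta\}$ in each of these cases:*

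*(a) $R=R^\circ$ and $m\ge3$;*

*(b) $R$ is arbitrary and $m\notin\{2,4,8,\infty\}$.*

*Proof.* The first claim follows from $|(R_p-R_q)q|=|R_p(q-p)|=|q-p|$.

Put $r=\pi-\rho$, so that $\kappa=1/\sin(r/2)\le\pi/r$. If $r\ge1/20$, then $\kappa$ is bounded and the first claim suffices. Assume $r<1/20$, and let $\Gamma=\{p:d(p,-\mu)=r\}$ be the boundary of $B$. Since $m\ge3$, any two points of $\Gamma$ are joined in $\Gamma$ by an arc of length at most $\pi r$. Subdividing the arc gives
$$\|R_p-R_{p'}\|_{\rm op}\le\beta:=(1+\pi r/\delta)\operatorname{osc}_R(\delta)\qquad(p,p'\in\Gamma).$$
As $\pi r/\delta\le\pi^2/(\kappa\delta)$, it is enough to show $\beta\ge1/20$.

**Part I: case (a).** Take orthonormal $v,v'\perp\mu$, and let $p=\mu\cos\rho+v\sin\rho$ and $p'=\mu\cos\rho+v'\sin\rho$. Then $R^\circ_{p'}v=v$ and $\langle R^\circ_pv,v\rangle=\cos\rho\le0$. So $\beta\ge\sqrt2$.

**Part II: case (b).** Suppose $\beta<1/20$ and fix $p_0\in\Gamma$. Set $A_p=R_p$ on $B$ and $A_p=R_{p_0}$ off $B$. Then $|A_pp-\mu|\le2r\le1/10$ everywhere.

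Whenever $d(p,p')\le\delta$, we have $\|A_p-A_{p'}\|_{\rm op}\le2\beta$. This is immediate if both points or neither point lie in $B$. Otherwise, compare both operators with $R_{p''}$, where $p''\in\Gamma$ lies on the geodesic from $p$ to $p'$.

Cover $\mathcal S$ by finitely many open balls of radius $\delta$ with centers $p_i$, and take a subordinate continuous partition of unity $(\varphi_i)$. The map $\widetilde A_p=\sum_i\varphi_i(p)A_{p_i}$ is continuous and satisfies $\|\widetilde A_p-A_p\|_{\rm op}\le1/10$. For a unit vector $v\perp p$,
$$|\langle A_pv,\mu\rangle|=|\langle A_pv,\mu-A_pp\rangle|\le1/10.$$
Hence the projection of $\widetilde A_pv$ onto $\mu^\perp$ has norm at least $4/5$. We obtain linear isomorphisms $p^\perp\to\mu^\perp$ depending continuously on $p\in\mathcal S$. They trivialize the tangent bundle, contradicting the theorem of Bott, Milnor and Kervaire. □

The next construction moves the center by $\delta$ while moving the data by only $O(a\delta)$.

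**Lemma 4.** *Let $0<a\le1/2$, and let $n$ be an integer with $a^{-2}\le n\le m-2$. Suppose $d(p,q)\le\delta\le1/4$ and $d(p,x)\le1/2$. There are step trajectories $f,g$ satisfying Assumption A1, with centers $p,q$ and sizes in $[0.74,\pi/2]$, such that $\varepsilon(f,g)\le22a\delta$ and $f=g=x$ on an interval of length at least $a/2$.*

*Proof.* Since $n-1\le m-3$, there are unit vectors $e_1,\dots,e_n$, orthogonal to $p,q,x$, that form a regular simplex. Thus $\sum_je_j=0$ and $\langle e_i,e_j\rangle=-1/(n-1)$ for $i\ne j$. For $z\in\{p,q\}$, put
$$y_z=a(z-\mathrm{Log}_zx),\qquad b_{z,j}=y_z+\sqrt{1-|y_z|^2}\,e_j,\qquad \tau=\frac{aw(a)}{1+aw(a)}.$$
With $\theta=d(z,x)\le3/4$, we have $|y_z|^2=a^2(1+\theta^2)\in[1/n,1/2]$. Also $a/2\le\tau\le1/2$, since $1\le w(a)\le\pi/2$.

Let $f$ equal $x$ on an interval of length $\tau$, and $b_{p,1},\dots,b_{p,n}$ on $n$ further intervals of length $(1-\tau)/n$. Define $g$ on the same intervals using $b_{q,j}$. Assumption A1 holds because
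$$\langle b_{z,i},b_{z,j}\rangle=\frac{n|y_z|^2-1}{n-1}\ge0\quad(i\neq j),\qquad\langle b_{z,j},x\rangle=a(\cos\theta-\theta\sin\theta)>0.$$
Since $\langle b_{z,j},z\rangle=a$, we have
$$\frac1n\sum_j\mathrm{Log}_zb_{z,j}=-aw(a)\,\mathrm{Log}_zx.$$
By the choice of $\tau$, the logarithms integrate to zero, and Lemma 2(c) identifies the centers as $p$ and $q$. The sizes lie between $\sqrt{1-\tau}\,\arccos a\ge\pi/(3\sqrt2)>0.74$ and $\pi/2$.

With $Q=Q_{q,p}$ we have $Q\,\mathrm{Log}_qx=\mathrm{Log}_pQx$. Lemma 1(b) then gives
$$|\mathrm{Log}_px-\mathrm{Log}_qx|\le5|x-Qx|+|(Q-\mathrm{id})\mathrm{Log}_qx|\le6\delta.$$
Hence $|y_p-y_q|\le7a\delta$. The function $\sqrt{1-|y|^2}$ is $1$-Lipschitz on $\{|y|^2\le1/2\}$, so $|b_{p,j}-b_{q,j}|\le7\sqrt2\,a\delta$. Therefore $d_2(f,g)\le16a\delta$ and $\varepsilon(f,g)\le22a\delta$. □

Because $R$ may be discontinuous, we must pass to continuous trajectories without moving the centers.

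**Lemma 5.** *Let $f$ be a step trajectory satisfying Assumption A1, with center $p\in B$. There are admissible trajectories with center $p$, taking values in the cone $\mathcal K$ of $f$, whose logarithms at $p$ converge in $L^2$ to $\mathrm{Log}_pf$.*

*Proof.* Take a continuous $\varphi:[0,1]\to[0,1]$ that vanishes exactly at the endpoints. Let $\widetilde\varphi$ be its affinely reparameterized copy on each step interval. Then $\exp_p(\widetilde\varphi\,\mathrm{Log}_pf)$ is continuous. Its values lie on the arcs from $p$ to the values of $f$, hence in $\mathcal K$, so Assumption A1 holds. Also $\int\widetilde\varphi\,\mathrm{Log}_pf=(\int\varphi)\int\mathrm{Log}_pf=0$, so its center is $p$ by Lemma 2(c). Now let $\varphi\uparrow1$ on $(0,1)$. □

Under this approximation, $\varepsilon$, $D_R$ and $D_{\rm O}$ all converge. So such step pairs with $\varepsilon(f,g)<t$ may be used to bound the moduli at $t$ from below.

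**Proposition 3.** *Suppose $k\ge1$ and $\operatorname{osc}_R(\delta)\ge c_0\min\{1,k\delta\}$ for all $0<\delta\le1/4$, where $c_0>0$. Then $\Omega_R(t)\ge c\,c_0\,\Phi_m(kt)$ for all $t>0$.*

*Proof.* Since $\Omega_R$ is nondecreasing and $\Phi_m(k)=1$, we may assume $t\le1$.

**Part I: reductions.** Take continuous real functions $\alpha,\beta$ with mean zero, disjoint supports, equal positive $L^2$ norms, and absolute values at most $\pi/4$. For a unit vector $v\perp\mu$, the pair
$$f=\exp_\mu(\alpha v),\qquad g=\exp_\mu\big((\alpha\cos t+\beta\sin t)v\big)\tag{8}$$
is admissible, with $D_R=t$ and $\varepsilon=2\sin(t/2)\le t$. Thus $\Omega_R(t)\ge t$. By (1) and Lemma 5, every step pair satisfying Assumption A1, with centers in $B$ and $\varepsilon(f,g)<t$, therefore obeys
$$\frac{\|X_f-X_g\|}{\sqrt{\sigma_f\sigma_g}}\le D_R(f,g)+\varepsilon(f,g)\le2\Omega_R(t).\tag{9}$$

Given $\delta\le1/4$, choose $p,q\in B$ with $d(p,q)\le\delta$ and $\|R_p-R_q\|_{\rm op}\ge\frac12\operatorname{osc}_R(\delta)$. Every unit vector is a linear combination of two points $p\cos\frac12\pm v\sin\frac12$, for some unit $v\perp p$, with absolute coefficients summing to at most $1/\sin\frac12<3$. Hence some $x$ with $d(p,x)=1/2$ satisfies
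$$\gamma:=|R_px-R_qx|\ge\tfrac{c_0}6\min\{1,k\delta\}.\tag{10}$$
For trajectories with centers $p,q$, Lemma 1(a) gives the pointwise bound $|X_f-X_g|\ge|R_pf-R_qg|$.

**Part II: a rigid perturbation.** Take $\delta=t/4$. Let $f$ equal $x$ on one half of $[0,1]$ and $\exp_p(-\mathrm{Log}_px)$ on the other, and let $g=Q_{p,q}f$. Assumption A1 holds, the centers are $p,q$, both sizes are $1/2$, and $\varepsilon\le2\delta<t$. On the first half, $|X_f-X_g|\ge\gamma-\delta$. So (9) gives $\gamma\le2\Omega_R(t)+\delta\le3\Omega_R(t)$, and (10) gives
$$\Omega_R(t)\ge c\,c_0\min\{1,kt\}.$$
This proves the claim if $m\le5$ or $kt\ge1/2$.

**Part III: an amplified perturbation.** Let $m\ge6$ and $s=kt<1/2$. Put
$$a=\max\{s,(m-2)^{-1/2}\},\qquad n=\lceil a^{-2}\rceil,\qquad\delta=\frac t{24a},$$
where $a=s$ if $m=\infty$. Then $a\le1/2$, $n\le m-2$ and $\delta\le k\delta\le1/24$. Lemma 4 gives a pair with $\varepsilon\le22a\delta<t$ and $|X_f-X_g|\ge\gamma$ on an interval of length at least $a/2$. By (9) and (10),
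$$2\Omega_R(t)\ge\frac2\pi\sqrt{\frac a2}\cdot\frac{c_0}6\cdot\frac s{24a}.$$
Finally, $s/\sqrt a\ge c\,\Phi_m(s)$ by the choice of $a$. □

## E Proofs of Main Results

*Proof of Theorem 1.* We prove more generally that $\Delta_R\le D_R\le CM\Phi_m(k\Delta_R)$ whenever all pairs $R_p,R_q$ satisfy (5). The theorem then follows from (3).

**Part I: the upper bound.** By Lemma 2(a) and (c), the copy $f'$ in Definition 2 has center $\nu$, so $X_{f'}=aX_f$. For any copies $f',g'$, Proposition 2 gives
$$D_R(f,g)=D_R(f',g')\le CM\,\Phi_m\big(k\varepsilon(f',g')\big).$$
Take the infimum, using that $\Phi_m$ is continuous and nondecreasing.

**Part II: the lower bound.** Suppose $a=\sigma_g/\sigma_f\le1$. Componentwise, let $f'=R_\mu^{-1}\exp_\mu(aX_f)$ and $g'=R_\mu^{-1}\exp_\mu X_g$. They satisfy Assumption A1 by Lemma 1(c) and have center $\mu$ by Lemma 2(c). So they are copies, both of size $\sigma_g$. By Lemma 1(a),
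$$\varepsilon(f',g')\le\|aX_f-X_g\|/\sigma_g=2\sin\big(D_R(f,g)/2\big)\le D_R(f,g).\qquad\square$$

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and $\Delta\le\varepsilon$. The lower bound follows from Lemma 3(a) and Proposition 3 with $k=\kappa$. □

*Proof of Proposition 1.* Let $\xi_1,\dots,\xi_m$ be the coordinate vectors. In Lemma 4 take $n=m-2$, $a=2/\sqrt n$, $\delta=1/4$, and
$$x=p=\frac1{\sqrt n}\sum_{j\le n}\xi_j,\qquad q=p\cos\delta+\xi_m\sin\delta,\qquad e_j=\frac{\xi_j-p/\sqrt n}{\sqrt{1-1/n}}.$$
Then $y_p=ap$ and $y_q=a(\cos\delta-\delta\sin\delta)p+a(\sin\delta+\delta\cos\delta)\xi_m$. Since $\cos\delta-\delta\sin\delta>0.9$, the first $n$ coordinates of each $b_{z,j}$ are at least $1.8/n-1/\sqrt{n(n-1)}>0$. The other coordinates are nonnegative. So $f$, $g$ and their approximations from Lemma 5 lie in the orthant, and $p,q\in B$.

We have $\varepsilon<6a$. Where $f=g=p$, every alignment gives $X_f=0$ and $|X_g|=1/4$. By (1),
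$$D_{\rm O}(f,g)\ge\frac1{2\pi}\sqrt{a/2}-6a\ge cm^{-1/4}$$
for large $m$. Apply Lemma 5 and use $D_R\ge D_{\rm O}$. □

*Proof of Theorem 3.* Both lower bounds follow from Lemma 3 and Proposition 3, with $k=\kappa$ in (i) and $k=1$ in (ii). By the proof of Theorem 1, it remains to construct $R^*$ on all of $\mathcal S$ satisfying (5) with $k=1$ and an absolute $M$. Since $|p-q|\le2$, it suffices that $\|R^*_p-R^*_q\|_{\rm HS}\le C|p-q|$. We treat each component separately.

**Part I: $m\in\{2,4,8\}$.** We use the classical parallelizations. Identify $\mathcal H$ isometrically with the complex numbers, quaternions or octonions so that $\mu=1$, and set $R^*_px=\bar p\,x$. The norm is multiplicative, so $R_p^*$ is orthogonal and $\|R^*_p-R^*_q\|_{\rm HS}=\sqrt m\,|p-q|$. Also $R_p^*p=1$.

**Part II: $m=\infty$.** By the theorem of Benyamini and Sternfeld, there is $G:\mathcal S\times[0,1]\to\mathcal S$, $\Lambda$-Lipschitz in each variable, with $G(p,0)=p$ and $G(\cdot,1)$ constant. Conjugating by an orthogonal operator makes this constant $\mu$. All infinite-dimensional separable Hilbert spaces are isometric, so $\Lambda$ is absolute.

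Let $n=\lceil\Lambda\rceil$ and $z_j=G(p,j/n)$. Then $|z_j-z_{j+1}|\le1$, and hence $|z_j+z_{j+1}|\ge1$. Define
$$R^*_p=Q_{z_{n-1},z_n}\cdots Q_{z_0,z_1}.$$
This operator sends $p$ to $\mu$. It is a product of $2n$ reflections along vectors of norm at least $1$, each $2\Lambda$-Lipschitz in $p$. Changing one factor at a time and using (2) gives
$$\|R^*_p-R^*_q\|_{\rm HS}\le8\sqrt2\,n\Lambda\,|p-q|.\qquad\square$$

*Proof of Theorem 4.* **Part I: the upper bound.** Let $Q_l$ be a planar rotation taking $q_l$ to $p_l$, in any plane containing both. Then $\|Q_l-\mathrm{id}\|_{\rm HS}=\sqrt2|p_l-q_l|$. Apply Proposition 2 with $U_l=R_{p_l}$, $V_l=R_{p_l}Q_l$, $k=1$ and $M=2\sqrt2$. The resulting angle is at least $D_{\rm O}$, because $V_lR_{q_l}^{-1}$ fixes $\mu_l$.

**Part II: the lower bound.** Again assume $L=1$ and $t\le1$. For the pair (8), applying $O$ changes the cosine of the angle to $\langle v,Ov\rangle\cos t\le\cos t$. So $\Omega_{\rm O}(t)\ge t$, which suffices if $m\le5$ or $t\ge1/2$.

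Otherwise take $a,n,\delta$ as in Part III of Proposition 3, with $k=1$. Apply Lemma 4 with $x=p=\mu$ and $d(p,q)=\delta$. On an interval of length at least $a/2$, we have $X_f=0$ and $|OX_g|=\delta$ for every $O$. By (1) and Lemma 5,
$$2\Omega_{\rm O}(t)\ge D_{\rm O}(f,g)+\varepsilon(f,g)\ge\frac2\pi\sqrt{\frac a2}\,\delta\ge c\,\Phi_m(t).\qquad\square$$

*Proof of Theorem 5.* The bounds on $h_f$ are in Lemma 2(d). Inequality (3) requires only the center of $f$ to lie in the caps. So Proposition 2 applies with $g=\widehat f$, $M=2\sqrt2$ and $k=\kappa$. □
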